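\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amsfonts,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\noi}{\noindent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\vspace{0.2cm}\noindent\textbf{Proof} }
\def \qed {\hfill \vrule height6pt width6pt depth0pt}

\title{The core of asymmetric price-setting oligopolies and joint projects under probabilistic beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noi We study cooperative games in which a deviating coalition holds a probability distribution over the partitions of the outsiders. We first consider price competition with linear demands for substitutes, constant marginal costs, non-negative demand at cost and strictly concave industry profit. For any number of firms and any asymmetry among them, the core is non-empty provided that, for every $r$, no coalition assigns probability above $1/(r+1)$ to the joint occurrence of $r$ given non-redundant mergers. None of these bounds can be raised. They are met by the uniform distribution and by the Chinese restaurant process. We then consider joint projects with concave payoffs. Here the core is non-empty whenever beliefs are no more optimistic than the Chinese restaurant process, in the sense of first-order dominance, while every strictly more optimistic system of beliefs empties the core of some project. Finally, for additive positive externalities we characterize the anonymous beliefs under which the core is never empty.
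\end{abstract}

\noi{\small\emph{Keywords}: Cooperative game; externalities; price competition; core; random partition

\noi\emph{JEL Classification}: C71, H41, L13}

\section{Introduction}

A cartel can hold together only if its profit can be divided so that no group of members prefers to leave. What a group earns by leaving depends on how the remaining firms organize themselves. If they keep cooperating, the group free rides on their high prices. If they fall apart, it faces competition. The same issue arises in agreements on public goods. The existence of a core allocation thus turns on how optimistic the potential deviators are.

The classical answers fix one partition of the outsiders: singletons for the $\gamma$-core and a single coalition for the $\delta$-core (Hart \& Kurz 1983, Chander \& Tulkens 1997). Under the $\gamma$ scenario, non-emptiness is known for several classes of asymmetric games (Chander \& Tulkens 1997, Helm 2001, Hafalir 2007, Stamatopoulos 2018b). For price competition with differentiated products, Lardon (2019, 2020) studies cores based on deterministic conjectures in markets with a symmetric demand system.

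Lekeas \& Stamatopoulos (2014) argued that firms cannot work out which partition will form, and let them use a simple probability distribution instead. For identical Cournot firms, linear demand and a logit perturbation of the uniform distribution, they proved that the core is non-empty when there are many firms. They also showed that, under weakly concave inverse demand, first-order dominance of beliefs orders the cores. They proposed price competition, product differentiation and other environments as next steps. Later work treats aggregative games (Stamatopoulos 2018a), environmental externalities (Stamatopoulos 2021) and abstract partition functions (Lekeas \& Stamatopoulos 2026). These papers concern identical players, for whom only the equal split has to be tested. In the most general of them, the admissible beliefs are defined by inequalities on the payoffs of the game at hand.

We ask which beliefs guarantee a non-empty core \emph{whatever the number of players and whatever their differences}. The conditions we find involve beliefs alone.

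Our first result concerns price competition with linear demands for substitutes, constant marginal costs, non-negative demand at cost and strictly concave industry profit. It also covers the non-linear games that satisfy assumptions A1--A2 below. Call a belief \emph{harmonic} if it gives probability at most $1/2$ to any given merger of two outsiders, at most $1/3$ to any two given mergers, and in general at most $1/(r+1)$ to any $r$ mergers none of which is implied by the others. We construct one allocation that is in the core under all harmonic beliefs (Proposition 1). The uniform distribution is harmonic, so it supports the cartel in every such market. If any one of the numbers $1/2,1/3,\dots$ is raised, the result fails (Proposition 2).

The second part of the paper locates a boundary in the dominance order. The Chinese restaurant process is the distribution of the cycles of a random permutation. In economies of joint projects with concave payoffs, the core is non-empty under this belief and under all less optimistic ones, which include the uniform distribution. If even one coalition becomes more optimistic, and none less so, some project has an empty core (Proposition 3). When externalities are positive and additive, we obtain a necessary and sufficient condition on anonymous beliefs: the size of a given outsider's coalition must be dominated by the uniform distribution on the possible sizes (Proposition 4). The Chinese restaurant weights were singled out on axiomatic grounds by Macho-Stadler et al.\ (2007) and Casajus et al.\ (2024) in extending the Shapley value. Our results give them a role in the theory of the core.

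The proofs split the total surplus into elementary pieces and divide each piece separately. For markets the pieces are trees. They extend the sums over walks used in network games (Ballester et al.\ 2006), and they are counted by the vertices-minus-edges device of Otter (1948); see Bergeron et al.\ (1998). For projects we use the cyclic argument behind the ballot theorem (Tak\'acs 1967) and a combinatorial identity from Spitzer (1956).

Section 2 describes the model. Section 3 deals with price competition and section 4 with stochastic dominance. Section 5 concludes.

\section{The model}

The set of firms is $N=\{1,\dots,n\}$. There is a finite set $K$ of products, and product $k$ belongs to firm $o(k)$. Marginal costs are constant and may differ across products. Let $y_k\geq 0$ be the margin of price over cost. The demand for product $k$ is $q_k=A_k(y)-\beta_ky_k$, with $\beta_k>0$. In terms of the rescaled margins $x_k=\sqrt{2\beta_k}\,y_k$, the profit of firm $i$ is
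\be\label{u} u_i(x)=f_i(x)-\frac12\sum_{k:\,o(k)=i}x_k^2\ee
where $f_i=\sum_{o(k)=i}y_kA_k(y)$. We take (\ref{u}) as the definition of the game. Each $x_k$ ranges over an interval $[0,\bar x_k]$ or $[0,\infty)$, and $X$ is the product of these intervals. Put $F=\sum_if_i$.

\vsp\noi\emph{Assumptions}

\vspace{0.1cm}\noi\emph{A1. Each $f_i$ is a polynomial, or a power series converging on a neighborhood of $X$, with non-negative coefficients.}

\vspace{0.2cm}\noi\emph{A2. $\nabla F$ maps $X$ into $X$, and the Euclidean operator norm of $\nabla^2F$ is bounded on $X$ by some $\kappa<1$.}

\vsp\noi The main case is that of a \emph{linear market}: $X=\mathbb{R}_+^K$,
$$q_k=\alpha_k-\beta_ky_k+\sum_{l\neq k}d_{kl}y_l,\qquad \alpha_k\geq0,\quad d_{kl}\geq 0,$$
and industry profit is strictly concave.\footnote{The demand formula is taken to apply at all prices. If $d_{kl}=d_{lk}$, the quantities in all the equilibria below are non-negative: the first-order conditions give $2q_k=\alpha_k+\sum d_{kl}y_l$, the sum running over the products of rival coalitions.} Then $\nabla^2F$ is a non-negative symmetric matrix with eigenvalues below one, so A2 follows from the Perron--Frobenius theorem. Quantity competition with complements and linear-quadratic network games with positive spillovers also have the form (\ref{u}).

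Let $S$ be a coalition and let $m=n-|S|$. A \emph{belief} of $S$ is a probability distribution $\mu_S$ over the partitions $\pi$ of $N\setminus S$. A \emph{belief system} $\mu$ lists a belief for each coalition. The \emph{uniform} belief gives each partition probability $1/B_m$, where $B_m$ is the Bell number. The \emph{Ewens} belief with parameter $\theta>0$ gives $\pi$ probability
$$\frac{\theta^{|\pi|}\prod_{T\in\pi}(|T|-1)!}{\theta(\theta+1)\cdots(\theta+m-1)}$$
The case $\theta=1$ is the \emph{Chinese restaurant} belief, denoted by $\chi$. Under $\chi$, the size of a given outsider's block is uniform on $\{1,\dots,m\}$, the expected number of blocks is $1+\frac12+\dots+\frac1m$, and the partition induced on a subset of the outsiders again has the Chinese restaurant distribution (Pitman 2006, chapters 2 and 3).

Write $\pi\succeq\rho$ if every block of $\rho$ is contained in a block of $\pi$. Let
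$$r(\rho)=\sum_{T\in\rho}(|T|-1)$$
be the number of bilateral mergers needed to build $\rho$ from singletons. A belief $\mu_S$ is \emph{harmonic} if
\be\label{H}\mu_S\{\pi:\pi\succeq\rho\}\leq\frac{1}{1+r(\rho)}\quad\mbox{for every partition $\rho$ of $N\setminus S$}\ee
A harmonic belief need not treat the outsiders symmetrically.

\subsection{The game $(N,v_\mu)$}

Given a partition $P$ of $N$, each block chooses its own variables to maximize the sum of its members' profits. Let $P(k)$ be the block containing $o(k)$. The first-order conditions are
\be\label{foc} x_k=\Phi^P_k(x):=\sum_{i\in P(k)}\partial_kf_i(x),\qquad k\in K\ee
By A1, $0\leq\Phi^P\leq\nabla F$, and the Jacobian of $\Phi^P$ lies entrywise between $0$ and $\nabla^2F$. By A2, $\Phi^P$ is therefore a contraction of $X$. For the same reason, once the rivals' variables are fixed, a block's profit is strictly concave and its first-order conditions have a solution in its strategy set. Hence there is a unique equilibrium $x^P$, and it is the limit of the iterates of $\Phi^P$ starting from $0$.

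Let $V(S,\pi)$ be the equilibrium profit of $S$ under $P=\pi\cup\{S\}$, and let $V(N)$ be the maximal industry profit. The worth of $S$ is
$$v_\mu(S)=\sum_\pi\mu_S(\pi)V(S,\pi)$$
as in Lekeas \& Stamatopoulos (2026).\footnote{In Lekeas \& Stamatopoulos (2014), $S$ chooses its action without observing $\pi$. Proposition 1 also holds under that timing; see Lemma A2 in the Appendix.} For a vector $\xi\in\mathbb{R}^N$ we write $\xi(S)=\sum_{i\in S}\xi_i$. The core is
$${\cal C}_\mu=\{\xi:\ \xi(N)=V(N)\mbox{ and }\xi(S)\geq v_\mu(S)\mbox{ for all }S\}$$

\subsection{An example}

Take a linear market with a leading brand, indexed by $0$, and $m$ followers:
$$u_0=x_0-\tfrac12x_0^2,\qquad u_i=gx_0x_i-\tfrac12x_i^2,\qquad g=\sqrt{\eta/m},\quad 0<\eta\leq\tfrac12$$
Suppose that $J$ followers are in the leader's coalition. By (\ref{foc}), every follower chooses $x_i=gx_0$, and $x_0=(1-\eta J/m)^{-1}$. A follower that stands alone earns $\frac{\eta}{2m}(1-\eta J/m)^{-2}$. The leader alone earns $\frac12$, and $V(N)=\frac{1}{2(1-\eta)}$.

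Let all followers hold the same belief about $J$. Adding up the worths of the singletons, we see that the core is empty unless
\be\label{star}\E\,(1-\eta J/m)^{-2}\leq\frac1{1-\eta}=\int_0^1(1-\eta t)^{-2}dt\ee
In powers of $\eta$, this compares the moments of $J/m$ with the numbers $1/(r+1)$. These are the numbers in (\ref{H}).

\section{Results}

We begin by splitting the industry profit into pieces. A \emph{diagram} $\tau$ is a tree on a vertex set $\{1,\dots,\ell\}$, $\ell\geq1$, in which each vertex $a$ carries a firm $i(a)$ and each edge $e$ carries a product $k(e)$. Firms and products may be repeated. Its weight is
\be\label{wt}\omega(\tau)=\frac1{\ell!}\prod_{a=1}^{\ell}\Big[\Big(\prod_{e\ni a}\partial_{k(e)}\Big)f_{i(a)}\Big](0)\ee
which is non-negative by A1.

Insert in each edge $e$ a \emph{midpoint}, and let it carry the firm $o(k(e))$. Vertices and midpoints are called \emph{nodes}. Each edge now consists of two \emph{links}, and each link joins a vertex to a midpoint. Give vertices the sign $+1$ and midpoints the sign $-1$. The \emph{index} $b_i^\tau$ of firm $i$ is the sum of the signs of the nodes that carry $i$. A tree has one more vertex than it has edges, so $b^\tau(N)=1$.

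Given a partition $P$ of $N$, a link is \emph{cut} if its ends carry firms from different blocks. A node $z$ is \emph{admissible} if, on every cut link, the vertex is nearer to $z$ than the midpoint is. In the Appendix (Lemma A1) we show that
\be\label{exp}u_i(x^P)=\sum_\tau\omega(\tau)\sum_{\substack{z\ {\rm admissible}\\ z\ {\rm carries}\ i}}{\rm sign}(z)\ee
and that the series converges absolutely. We say that a block \emph{wins} $\tau$ if some admissible node carries one of its members.

\vsp\noi\textbf{Lemma 1} \emph{Assume A1--A2 and fix $P$. Each diagram has at most one winner, and the equilibrium profit of a block is the total weight of the diagrams it wins. If $S$ wins $\tau$, then $b^\tau(S)=1$ and $b^\tau(T)=0$ for every other block $T$.}

\pf Delete the cut links. The tree falls into components, each carrying firms from a single block. Two nodes of one component are on the same side of every cut link, so both or neither are admissible. Two nodes of different components are on opposite sides of some cut link, so they are not both admissible. Thus the admissible nodes, if there are any, form exactly one component $C_0$.

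Consider a component $C$ with $p$ vertices and $q$ midpoints. Let $d(C)$ be the number of cut links whose midpoint lies in $C$. Each midpoint has two links, and $C$ contains $p+q-1$ links. Hence $2q-d(C)=p+q-1$, and the signs in $C$ add up to
$$p-q=1-d(C)$$
Suppose that $C_0$ exists. Admissibility gives $d(C_0)=0$. From any other component $C$, exactly one cut link leads towards $C_0$. That link has its midpoint in $C$, while the other cut links at $C$ have their vertex in $C$. So $d(C)=1$. The signs therefore add up to $1$ in $C_0$ and to $0$ in each other component. This proves the claim about $b^\tau$, and the claim about profits follows from (\ref{exp}). \qed

\vsp\noi The grand coalition wins every diagram, so $V(N)=\sum_\tau\omega(\tau)$. Let $I(\tau)=\{i:b_i^\tau>0\}$. This set is non-empty because $b^\tau(N)=1$. The next lemma says that, to win $\tau$, a coalition needs at least one outside merger for each member of $I(\tau)$ that it leaves out.

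\vsp\noi\textbf{Lemma 2} \emph{Suppose that $S$ wins $\tau$ against some partition of $N\setminus S$. Then there is a partition $\rho$ of $N\setminus S$ such that $S$ wins $\tau$ against $\pi$ if and only if $\pi\succeq\rho$. Moreover,}
$$|I(\tau)\cap S|\geq1\qquad\mbox{\emph{and}}\qquad|I(\tau)\setminus S|\leq r(\rho)$$

\pf Links with exactly one end carrying a member of $S$ are cut for every $\pi$. Links with both ends carrying members of $S$ are never cut. So the components that carry members of $S$ do not depend on $\pi$. A node that is admissible under $\pi\cup\{S\}$ remains admissible under $\{S,N\setminus S\}$, where no additional link is cut. Hence the winning component $C_0$ is the same whenever $S$ wins.

Fix $z\in C_0$. Call a link \emph{critical} if both its ends carry outsiders and its midpoint is nearer to $z$ than its vertex. Then $S$ wins against $\pi$ if and only if no critical link is cut. Let $\rho$ be the finest partition of $N\setminus S$ in which the firms at the two ends of each critical link are together. This proves the first claim.

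In particular $S$ wins against $\rho$. By Lemma 1, $b^\tau(S)=1$, so $S$ meets $I(\tau)$. Also $b^\tau(T)=0$ for each $T\in\rho$, so at most $|T|-1$ members of $T$ have a positive index. Summing over $T$ completes the proof. \qed

\vsp\noi We now divide the weight of each diagram equally among the firms with a positive index:
\be\label{xi}\xi_i^*=\sum_{\tau:\,i\in I(\tau)}\frac{\omega(\tau)}{|I(\tau)|}\ee

\vsp\noi\textbf{Proposition 1} \emph{Assume A1--A2. Then $\xi^*(N)=V(N)$, and $\xi^*(S)\geq v_\mu(S)$ for every coalition $S$ whose belief is harmonic. In particular, if all beliefs are harmonic then $\xi^*\in{\cal C}_\mu$.}

\pf The equality holds because $\sum_\tau\omega(\tau)=V(N)$. By Lemma 1,
$$v_\mu(S)=\sum_\tau\omega(\tau)\,\mu_S\{\pi:S\mbox{ wins $\tau$ against }\pi\}$$
Take a diagram that $S$ can win, and let $\rho$ be as in Lemma 2. Put $s=|I(\tau)\cap S|\geq1$ and $s'=|I(\tau)\setminus S|\leq r(\rho)$. The probability that $S$ wins is
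\be\label{chain}\mu_S\{\pi\succeq\rho\}\leq\frac1{1+r(\rho)}\leq\frac1{1+s'}\leq\frac{s}{s+s'}\ee
The last term is the fraction of $\omega(\tau)$ that (\ref{xi}) gives to $S$. From the remaining diagrams $S$ receives a non-negative amount. Summing over $\tau$ gives $v_\mu(S)\leq\xi^*(S)$. \qed

\vsp\noi The allocation $\xi^*$ does not depend on beliefs. The firms can agree on it without knowing which harmonic beliefs their partners hold.

\subsection{Uniform and logit beliefs}

\noi\textbf{Corollary 1} \emph{Assume A1--A2. Under uniform beliefs the core is non-empty for every $n$.}

\pf A partition $\rho$ with $r(\rho)=r$ has $m-r$ blocks, and hence $B_{m-r}$ coarsenings. Since $B_{l+1}\geq2B_l$ for $l\geq1$, we have $B_{m-r}/B_m\leq2^{-r}\leq1/(1+r)$. \qed

\vsp\noi The \emph{logit} belief of Lekeas \& Stamatopoulos (2014) gives $\pi$ a probability proportional to the exponential of the outsiders' total profit. We obtain a counterpart of their Proposition 1 for price competition.

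\vsp\noi\textbf{Corollary 2} \emph{For every $\bar V$ there is $m_0$ with the following property. If A1--A2 hold and $V(N)\leq\bar V$, no coalition with logit beliefs and at least $m_0$ outsiders blocks $\xi^*$. If in addition the market is linear and symmetric, with one product per firm, and $n\geq2m_0$, then the core under logit beliefs is non-empty.}

\pf By Lemma 1 the outsiders' total profit lies in $[0,\bar V]$. So each partition has probability at most $e^{\bar V}/B_m$. Since $B_m/B_{m-1}\to\infty$, we can choose $m_0$ so that $B_m/B_{m-1}\geq2e^{\bar V}$ for $m\geq m_0$. For such $m$ and $r\geq1$ we get $e^{\bar V}B_{m-r}/B_m\leq2^{-r}$, so the belief is harmonic.

In the symmetric market $\xi^*$ is the equal split, and $f_i=x_i(a+g\sum_{j\neq i}x_j)$ with $0\leq g(n-1)<\frac12$. Put $A=a+g\sum_jx_j^P$. By (\ref{foc}), a member of a block of size $t$ earns
$$A^2\,\frac{\frac12-h}{(1+g-h)^2},\qquad h=g(t-1)$$
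The derivative of the fraction in $h$ has the sign of $-(g+h)$. Thus members of larger blocks earn weakly less, as in Deneckere \& Davidson (1985). If $n\geq2m_0$, a coalition with fewer than $m_0$ outsiders is always the largest block. Its members then earn at most the industry average, which is at most $V(N)/n$. \qed

\subsection{The bounds cannot be raised}

\noi\textbf{Proposition 2} \emph{Fix an integer $r_0\geq1$ and $\varepsilon>0$. Replace the bound in (\ref{H}) by $\frac1{1+r_0}+\varepsilon$ when $r(\rho)=r_0$, and leave it unchanged otherwise. Then there are a linear market and a belief system that satisfies the new bounds for which the core is empty.}

\pf Consider the rational function
$$R(r)=\frac{r(r-1)\cdots(r-r_0+1)\,(r_0+1-r)}{(r+1)(r+2)\cdots(r+r_0+2)}$$
On the non-negative integers it is bounded. It vanishes for $r<r_0$, is positive at $r_0$, and is non-positive for $r>r_0$. By partial fractions, $R(r)=\sum_{j=0}^{r_0+1}\psi_j/(r+j+1)$ for some constants $\psi_j$. Hence $R(r)=\int_0^1t^r\psi(t)dt$, where $\psi(t)=\sum_j\psi_jt^j$. Choose $\delta>0$ so small that $1+\delta\psi\geq0$ on $[0,1]$ and $\delta R(r_0)\leq\varepsilon$. As $R(0)=0$, the function $1+\delta\psi$ is a probability density.

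Take the market of section 2.2. A single follower believes that $t$ is drawn from this density, and that each other follower then joins the leader independently with probability $t$ and otherwise stays alone. All other coalitions expect singletons. For a follower, the event $\pi\succeq\rho$ requires at least $r=r(\rho)$ specified followers to join the leader. Its probability is thus at most $\E\,t^r=\frac1{1+r}+\delta R(r)$, so the new bounds hold.

As $m\to\infty$, $J/m$ converges in distribution to $t$. The left side of (\ref{star}) converges to
$$\sum_{r\geq0}(r+1)\eta^r\,\E\,t^r=\frac1{1-\eta}+\delta\sum_{r\geq r_0}(r+1)R(r)\eta^r$$
The last sum is positive for small $\eta$. For such $\eta$ and large $m$, (\ref{star}) fails. \qed

\section{First-order stochastic dominance}

When players differ, the number of outside coalitions no longer determines payoffs. We therefore apply first-order dominance to the partitions themselves. We write $\mu_S\preceq\mu'_S$, and say that $\mu_S$ is \emph{no more optimistic} than $\mu_S'$, if partitions $\pi$ and $\pi'$ with these distributions can be drawn jointly so that $\pi'\succeq\pi$. For systems, $\mu\preceq\mu'$ means that this holds for all $S$. In the Appendix we show that the uniform belief and the Ewens beliefs with $\theta\geq1$ are no more optimistic than $\chi$ (Lemma A3).

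\subsection{Joint projects}

A \emph{project} has a scale $z\in[0,Z]$ and gives player $i$ a net payoff $w_i(z)$. The functions $w_i$ are continuous and concave, with $w_i(0)=0$. They need not be monotone. Each coalition names a scale, and the smallest scale named is carried out. It is weakly dominant for a coalition $T$ to name the largest maximizer $z_T$ of $w_T=\sum_{i\in T}w_i$, and we assume that it does so. Thus
$$V(S,\pi)=w_S\Big(\min_{T\in\pi\cup\{S\}}z_T\Big)$$
A \emph{project economy} consists of finitely many projects whose payoffs add up. The worths $v_\mu$ and the core are defined as before.

A coalition whose members all have non-decreasing payoffs names $Z$, so it never restricts the scale. The model therefore includes public goods supplied by one player, such as pollution abatement with convex costs and linear damages. It also includes projects that need inputs from several players, such as a common standard.

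We use the following identity. Here $a^+=\max\{a,0\}$.

\vsp\noi\emph{Spitzer (1956, Theorem 2.2). Let $a_1,\dots,a_m$ be real numbers and let $\sigma$ be a uniformly random permutation of $\{1,\dots,m\}$. Then $\max_{0\leq l\leq m}(a_{\sigma(1)}+\dots+a_{\sigma(l)})$ has the same distribution as $\sum_T(\sum_{i\in T}a_i)^+$, where $T$ runs over the cycles of $\sigma$.}

\vsp\noi Fix $b\in\mathbb{R}^N$. For $M\subseteq N$, let $p_b(M)$ be the probability that a Chinese restaurant partition of $M$ has $b(T)\geq0$ for all its blocks, with $p_b(\emptyset)=1$. Apply the identity to $-b$. It shows that $p_b(M)$ is also the probability that all partial sums of $b$ are non-negative along a uniformly random ordering of $M$.

Now seat the players uniformly at random around a table. Reading backwards from player $i$ gives an ordering of $N\setminus\{i\}$. Let the \emph{debt} $D_i\geq0$ be the maximum of $-b(A)$ over the initial segments $A$ of this ordering, including the empty one. Define
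$$\zeta_i(b)=\E\,(b_i-D_i)^+$$
In words, losses are passed around the table, and each player keeps what is left of his gain after paying the debt that reaches him.

\vsp\noi\textbf{Lemma 3} \emph{For every $b\in\mathbb{R}^N$, the vector $\zeta=\zeta(b)$ satisfies $\zeta(N)=b(N)^+$ and $\zeta(S)\geq b(S)^+\,p_b(N\setminus S)$ for all $S$.}

\pf We first show that, for every seating,
\be\label{cyc}\sum_{i\in N}(b_i-D_i)^+=b(N)^+\ee
Since $D_i\geq-b(N\setminus\{i\})$, we have $b_i-D_i\leq b(N)$. This settles the case $b(N)\leq0$. Let $b(N)>0$. Number the players in seating order and extend $b$ and $D$ periodically to the integers. Define $W_0=0$ and $W_t-W_{t-1}=b_t$, and put $H_t=\sup_{t'\leq t}W_{t'}$. Because $W_{t-n}<W_t$, the supremum is attained among the last $n$ terms. Hence $D_t=H_{t-1}-W_{t-1}$ and
$$H_t-H_{t-1}=(W_t-H_{t-1})^+=(b_t-D_t)^+$$
Summing over one period gives $H_n-H_0=b(N)$, which is (\ref{cyc}).

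Now fix $S$ and $i\in S$. The ordering of $N\setminus\{i\}$ read from $i$ is uniformly random. It induces independent uniformly random orderings of $S\setminus\{i\}$ and of $N\setminus S$. Let $D_i'$ and $D_i''$ be the debts computed from these two orderings. An initial segment of the full ordering is a union of initial segments of the two, so $D_i\leq D_i'+D_i''$. Therefore
$$(b_i-D_i)^+\geq(b_i-D_i')^+\,{\bf 1}\{D_i''=0\}$$
By independence and Spitzer's identity, $\zeta_i\geq p_b(N\setminus S)\,\E(b_i-D_i')^+$. The numbers $D_i'$, $i\in S$, are the debts at the table from which the outsiders have been removed. Summing over $i\in S$ and applying (\ref{cyc}) to that table proves the lemma. \qed

\vsp\noi\textbf{Proposition 3} \emph{Fix any $n$.}

\emph{(i) Every project economy has an allocation that belongs to ${\cal C}_\mu$ for all $\mu\preceq\chi$. In particular its core is non-empty under uniform beliefs.}

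\emph{(ii) If $\chi\preceq\mu$ and $\mu\neq\chi$, there is a single project with linear payoffs for which ${\cal C}_\mu=\emptyset$.}

\pf (i) Worths add up across projects, so it suffices to treat one project. The functions $w_i$ are absolutely continuous. For almost every $z$ the vector $b^z=(w_i'(z))_{i\in N}$ is defined, and by concavity $z\leq z_T$ if and only if $b^z(T)\geq0$. Hence
$$V(S,\pi)=\int_0^Zb^z(S)^+\,{\bf 1}\{b^z(T)\geq0\mbox{ for all }T\in\pi\}\,dz$$
The event in braces is preserved when blocks of $\pi$ merge. So if $\mu\preceq\chi$, its probability is at most $p_{b^z}(N\setminus S)$. Put $\xi_i=\int_0^Z\zeta_i(b^z)dz$. The integral exists because $\zeta_i$ is continuous and $0\leq\zeta_i(b)\leq b_i^+$. Lemma 3 gives $\xi(N)=V(N)$ and $\xi(S)\geq v_\mu(S)$. The last claim follows from Lemma A3.

(ii) Choose $S$ with $\mu_S\neq\chi_S$, and draw the two partitions jointly so that the one with distribution $\mu_S$ is the coarser. With positive probability they differ. So there is an outsider $j$ whose block is always weakly larger, and sometimes strictly larger, in the coarser partition. Thus, for some $c\in\{1,\dots,m-1\}$,
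\be\label{more}\mu_S\{\mbox{the block of $j$ has more than $c$ members}\}>1-\frac cm\ee
Call \emph{beneficiaries} the other $m-1$ outsiders and one member of $S$. Let $Z=1$ and $w_j(z)=-cz$. Let $w_i(z)=z$ for the $m$ beneficiaries and $w_i=0$ for the remaining players. The project is carried out exactly when the block of $j$ contains at least $c$ beneficiaries.

We have $V(N)=m-c$ and $v_\mu(\{j\})=0$. By (\ref{more}), $v_\mu(S)>1-c/m$. Consider a beneficiary $i\notin S$. Under $\chi$, the number of other beneficiaries in the block of $j$ is uniform on $\{0,\dots,m-1\}$. Since $\chi\preceq\mu$, we get $v_\mu(\{i\})\geq1-c/m$. The worths of $S$ and of the singletons outside $S$ add up to more than $m-c$, so the core is empty. \qed

\vsp\noi Lemma 3 also links the Chinese restaurant belief to the markets of section 3.

\vsp\noi\textbf{Corollary 3} \emph{If $\mu\preceq\chi$, all beliefs in $\mu$ are harmonic, so $\xi^*\in{\cal C}_\mu$ under A1--A2. Ewens beliefs give a non-empty core in all linear markets if and only if $\theta\geq1$.}

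\pf Let $\rho$ be a partition of a set $M$ of outsiders, with $r(\rho)=r$. In each block $T\in\rho$, give one member the number $b_i=1-|T|$ and the others the number $b_i=1$. If $\pi\succeq\rho$, all blocks of $\pi$ have sum zero. So $\chi\{\pi\succeq\rho\}\leq p_b(M)$. Add to $M$ one more player with the number $1$. The total is now $1$, and $r+1$ players have the number $1$. Removing any one of them leaves the same list of numbers as in $M$. By Lemma 3 each of them has $\zeta_i\geq p_b(M)$. Since $\zeta\geq0$, we get $(r+1)p_b(M)\leq1$. Thus $\chi$ is harmonic, and so is every belief that is no more optimistic.

By Lemma A3 this covers the Ewens beliefs with $\theta\geq1$. Let $\theta<1$, and take the market of section 2.2. As $m\to\infty$, $J/m$ converges in distribution to a variable that exceeds $t\in(0,1)$ with probability $(1-t)^\theta$ (Pitman 2006, chapter 3). Since $(1-t)^\theta>1-t$, inequality (\ref{star}) fails for large $m$. \qed

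\vsp\noi The mode of competition matters here. Take zero costs and inverse demands $p_i=1-q_i-d\sum_{j\neq i}q_j$, with $0<d<1$. If firms set prices, this is a linear market, so ${\cal C}_\chi\neq\emptyset$ for all $n$. If they set quantities, a member of a block of size $t$ produces $(1-dQ)/(2-2d+dt)$, where $Q$ is total output. Summing over firms gives $1-dQ\geq1/(2+|\pi|)$. A single firm earns the square of its output, so by Jensen's inequality its worth under $\chi$ is at least $\frac14(3+\ln n)^{-2}$. On the other hand $V(N)/n\leq1/(4dn)$. Under quantity competition, ${\cal C}_\chi$ is therefore empty whenever $dn>(3+\ln n)^2$.

\subsection{Additive externalities}

Proposition 3 says nothing about beliefs that cannot be compared with $\chi$. For one class of games we can classify these too, provided that they are anonymous.

In a game with \emph{additive positive externalities}, each player $j$ chooses $z_j$ from a compact subset of $\mathbb{R}$, and player $i$ receives $\sum_jw_{ij}(z_j)$. The functions $w_{ij}$ are continuous, and non-decreasing when $i\neq j$. No concavity is assumed. A coalition chooses its members' actions to maximize its total payoff, and takes the largest maximizer in case of ties. \emph{Anonymous beliefs} are given by a sequence $(\mu^m)_{m\geq1}$, where $\mu^m$ is a distribution over the partitions of $m$ players that is invariant under relabeling. Every coalition with $m$ outsiders uses $\mu^m$.

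\vsp\noi\textbf{Proposition 4} \emph{Anonymous beliefs give a non-empty core in every game with additive positive externalities, for every $n$, if and only if}
\be\label{D}\mu^m\{\mbox{\emph{the block of a given player has more than $c$ members}}\}\leq1-\frac cm\ee
\emph{for all integers $1\leq c<m$.}

\pf Suppose (\ref{D}) fails for some $c$ and $m$. Take $m+1$ players. Player $j$ can give each of the others a benefit of $1$ at a total cost of $c$, and all other actions have no effect. Then $V(N)=m-c$, player $j$ is worth $0$, and each other player is worth more than $1-c/m$. The core is empty.

Conversely, assume (\ref{D}). Worths add up across actions, so it suffices to treat the action of one player $j$. For $A\subseteq N\setminus\{j\}$ let
$$\phi(A)=\max_z\Big(w_{jj}(z)+\sum_{i\in A}w_{ij}(z)\Big)$$
with largest maximizer $z(A)$. Take two such sets, labeled so that $z(A)\geq z(A')$. Using $z(A)$ for $A\cup A'$ and $z(A')$ for $A\cap A'$ shows that $\phi(A\cup A')+\phi(A\cap A')\geq\phi(A)+\phi(A')$. Hence $\Delta_i(A)=\phi(A\cup\{i\})-\phi(A)$ is non-decreasing on sets $A$ not containing $i$.

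Order $N\setminus\{j\}$ uniformly at random and let $L_i$ be the set of predecessors of $i$. Put $\xi_j=\phi(\emptyset)$ and $\xi_i=\E\,\Delta_i(L_i)$ for $i\neq j$. Then $\xi(N)=\phi(N\setminus\{j\})=V(N)$. If $j\in S$, the worth of $S$ is $\phi(S\setminus\{j\})$. This is at most $\xi(S)$, because $\Delta_i(L_i)\geq\Delta_i(L_i\cap S)$ and the latter terms telescope (the argument of Shapley 1971).

Let $j\notin S$, and let $A$ be the set of partners of $j$ under the belief of $S$. For $i\in S$, the definition of $\phi$ gives $w_{ij}(z(A))\leq\Delta_i(A)$. Given their sizes, both $A$ and $L_i\setminus S$ are uniformly random subsets of the $m-1$ outsiders other than $j$. The size of $L_i\setminus S$ is uniform on $\{0,\dots,m-1\}$, so by (\ref{D}) it dominates the size of $A$. The two sets can thus be drawn jointly with $A\subseteq L_i\setminus S$. It follows that
$$\E\,w_{ij}(z(A))\leq\E\,\Delta_i(A)\leq\E\,\Delta_i(L_i\setminus S)\leq\xi_i$$
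Summing over $i\in S$ gives $v_\mu(S)\leq\xi(S)$. \qed

\section{Conclusions}

We have given conditions on beliefs that secure a non-empty core for any number of unequal players. In price-setting markets that satisfy A1--A2 the harmonic bounds suffice, and none of them can be raised. In project economies with concave payoffs, the Chinese restaurant system is maximal among the belief systems that always give a non-empty core. In both settings the simplest heuristic, which regards all partitions as equally likely, supports full cooperation.

Some questions remain. The harmonic bounds are sufficient, and we do not claim that they are necessary. For logit beliefs we have proved non-emptiness only in large symmetric linear markets. Finally, we do not know whether uniform or Chinese restaurant beliefs give a non-empty core in every game with supermodular payoffs and positive externalities.

\section*{Appendix}

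\noi\textbf{Lemma A1} \emph{Under A1--A2, formula (\ref{exp}) holds and the series converges absolutely.}

\pf A \emph{planted diagram of type $k$} is a diagram with a distinguished root vertex, to which one extra link is attached. This link carries the product $k$ and ends in a free midpoint, which carries $o(k)$. The weight is given by (\ref{wt}), with an additional derivative $\partial_k$ at the root. Call the planted diagram \emph{valid} if its free midpoint is admissible. Its \emph{height} is the largest number of vertices on a path starting at the root.

Remove the root and the links at the root, and discard the free midpoint. What remains is an unordered collection of $d\geq0$ planted diagrams. The original is valid if and only if its root carries a firm in $P(k)$ and all $d$ pieces are valid. Indeed, on the links from the root to the pieces, the vertex is the end nearer to the free midpoint, so these links may be cut.

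Suppose the pieces, listed in some order, have $\ell_1,\dots,\ell_d$ vertices, and let $\ell=1+\ell_1+\dots+\ell_d$. The vertex labels can be distributed among the root and the pieces in $\ell!/(\ell_1!\cdots\ell_d!)$ ways. Each unordered collection arises from $d!$ lists. Let $x_k^{(t)}$ be the total weight of the valid planted diagrams of type $k$ and height at most $t$, with $x^{(0)}=0$. The factorials above cancel those in the weights, and we obtain
$$x_k^{(t+1)}=\sum_{i\in P(k)}\sum_{d\geq0}\frac1{d!}\sum_{k_1,\dots,k_d}\big[\partial_k\partial_{k_1}\cdots\partial_{k_d}f_i\big](0)\;x^{(t)}_{k_1}\cdots x^{(t)}_{k_d}$$
By Taylor's formula, $x^{(t+1)}=\Phi^P(x^{(t)})$. All terms are non-negative and $x^{(t)}\to x^P$. So $x_k^P$ is the total weight of all valid planted diagrams of type $k$.

A vertex of a diagram is admissible if and only if all the planted diagrams obtained by removing it are valid. The same count, without the derivative $\partial_k$, gives
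$$f_i(x^P)=\sum_\tau\omega(\tau)\,\#\{\mbox{admissible vertices of $\tau$ that carry }i\}$$
A midpoint on an edge carrying $k$ splits a diagram into an unordered pair of planted diagrams of type $k$. It is admissible if and only if both are valid. Hence
$$\tfrac12(x_k^P)^2=\sum_\tau\omega(\tau)\,\#\{\mbox{admissible midpoints on edges of $\tau$ that carry }k\}$$
Both series have non-negative terms and finite sums. Substituting them in (\ref{u}) gives (\ref{exp}). \qed

\vsp\noi\textbf{Lemma A2} \emph{Assume A1--A2 and let $\mu_S$ be harmonic. Suppose that $S$ chooses its variables without observing $\pi$, while the outside coalitions observe $\pi$ and move simultaneously with $S$. Then the expected equilibrium profit of $S$ is at most $\xi^*(S)$.}

\pf Let $x$ denote the variables of $S$, and $x'(\pi)$ those of the outsiders, for $\pi$ in the support of $\mu_S$. With $P=\pi\cup\{S\}$, the equilibrium conditions are
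$$x_k=\E\,\Phi^P_k(x,x'(\pi))\ \mbox{ if }o(k)\in S,\qquad x'_k(\pi)=\Phi_k^P(x,x'(\pi))\ \mbox{ otherwise}$$
By Jensen's inequality, the right sides define a contraction for the norm $(|x|^2+\E|x'(\pi)|^2)^{1/2}$. As in section 2.1, the equilibrium is unique and is reached by iteration from $0$.

Expand the iterates as in Lemma A1. The only change is that a new expectation is taken at each midpoint carrying a member of $S$. Accordingly, split the links of a diagram into regions at these midpoints. Draw an independent partition $\pi_h$ from $\mu_S$ for each region $h$, and let $\pi_h\cup\{S\}$ determine which links of that region are cut. For $i\in S$, the expected profit is then the expectation of the right side of (\ref{exp}).

The proof of Lemma 1 shows, for any set of cut links, that the admissible nodes form at most one component and that its signs add up to one. So the expected profit of $S$ is $\sum_\tau\omega(\tau)\Pr\{S\mbox{ wins }\tau\}$. If $S$ can win $\tau$, take the critical links and the partition $\rho$ from Lemma 2. Let $\rho_h$ be the partition generated by the critical links in region $h$. Then $S$ wins if and only if $\pi_h\succeq\rho_h$ for all $h$. The $\rho_h$ together generate $\rho$, so $r(\rho)\leq\sum_hr(\rho_h)$. Therefore
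$$\Pr\{S\mbox{ wins }\tau\}\leq\prod_h\frac1{1+r(\rho_h)}\leq\frac1{1+r(\rho)}$$
and the last two inequalities in (\ref{chain}) complete the proof. \qed

\vsp\noi\textbf{Lemma A3} \emph{For every $m$, the uniform belief and the Ewens beliefs with $\theta\geq1$ are no more optimistic than $\chi$.}

\pf We adapt the Feller coupling for random permutations (see Arratia et al.\ 2003). Generate the block sizes by repeatedly removing the block of a designated remaining player. Under each of these beliefs, the players left over are partitioned according to a belief of the same kind. Let $p(a,l)$ be the probability that a removal from $a$ players leaves $l$, for $0\leq l<a$. As a function of $l$, it is proportional to $\binom{a-1}{l}B_l$ for the uniform belief, and to $\theta(\theta+1)\cdots(\theta+l-1)/l!$ for the Ewens belief.

All these beliefs are invariant under relabeling. We can therefore obtain the partition by cutting a uniformly random ordering of the $m$ players into consecutive segments of the sizes generated. Examine the gaps one at a time, and let $l=m-1,\dots,1$ be the number of players after the gap. If the current segment began when $a>l$ players remained, the gap is cut with conditional probability
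$$\lambda(a,l)=\frac{p(a,l)}{\sum_{l'\leq l}p(a,l')}$$
For the Ewens belief $\lambda(a,l)=\theta/(\theta+l)$. This equals $1/(l+1)$ for $\chi$, and is at least $1/(l+1)$ when $\theta\geq1$. For the uniform belief, the inequality $\binom{a-1}{l'}\leq\binom{a-1}{l}\binom{l}{l'}$ gives
$$\frac1{\lambda(a,l)}\leq\frac1{B_l}\sum_{l'\leq l}\binom l{l'}B_{l'}=\frac{B_{l+1}}{B_l}\leq l+1$$
The last step holds because a new player can be added to a partition of $l$ players in at most $l+1$ ways.

Use the same ordering for all beliefs, and decide each cut with the same uniform random number. Every gap that is cut under $\chi$ is then cut under the other beliefs. So their partitions refine the one drawn from $\chi$. \qed

\section*{References}

\begin{enumerate}[1.]
\item Arratia R., A.D. Barbour and S. Tavar\'e (2003) Logarithmic Combinatorial Structures: A Probabilistic Approach, European Mathematical Society.

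\item Ballester C., A. Calv\'o-Armengol and Y. Zenou (2006) Who's who in networks. Wanted: the key player, Econometrica, 74, 1403-1417.

\item Bergeron F., G. Labelle and P. Leroux (1998) Combinatorial Species and Tree-like Structures, Cambridge University Press.

\item Casajus A., Y. Funaki and F. Huettner (2024) Random partitions, potential, value, and externalities, arXiv:2402.00394.

\item Chander P. and H. Tulkens (1997) The core of an economy with multilateral environmental externalities, International Journal of Game Theory, 26, 379-401.

\item Deneckere R. and C. Davidson (1985) Incentives to form coalitions with Bertrand competition, RAND Journal of Economics, 16, 473-486.

\item Hafalir I.E. (2007) Efficiency in coalition games with externalities, Games and Economic Behavior, 61, 242-258.

\item Hart S. and M. Kurz (1983) Endogenous formation of coalitions, Econometrica, 51, 1047-1064.

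\item Helm C. (2001) On the existence of a cooperative solution for a coalitional game with externalities, International Journal of Game Theory, 30, 141-146.

\item Lardon A. (2019) On the coalitional stability of monopoly power in differentiated Bertrand and Cournot oligopolies, Theory and Decision, 87, 421-449.

\item Lardon A. (2020) Convexity of Bertrand oligopoly TU-games with differentiated products, Annals of Operations Research, 287, 285-302.

\item Lekeas P.V. and G. Stamatopoulos (2014) Cooperative oligopoly games with boundedly rational firms, Annals of Operations Research, 223, 255-272; arXiv:1202.3885.

\item Lekeas P.V. and G. Stamatopoulos (2026) Partition function form games with probabilistic beliefs, arXiv:2605.01521.

\item Macho-Stadler I., D. P\'erez-Castrillo and D. Wettstein (2007) Sharing the surplus: an extension of the Shapley value for environments with externalities, Journal of Economic Theory, 135, 339-356.

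\item Otter R. (1948) The number of trees, Annals of Mathematics, 49, 583-599.

\item Pitman J. (2006) Combinatorial Stochastic Processes, Lecture Notes in Mathematics 1875, Springer.

\item Shapley L.S. (1971) Cores of convex games, International Journal of Game Theory, 1, 11-26.

\item Spitzer F. (1956) A combinatorial lemma and its application to probability theory, Transactions of the American Mathematical Society, 82, 323-339.

\item Stamatopoulos G. (2018a) Cooperative games with externalities and probabilistic coalitional beliefs, MPRA Paper 92862.

\item Stamatopoulos G. (2018b) On the $\gamma$-core of asymmetric aggregative games, MPRA Paper 88722.

\item Stamatopoulos G. (2021) On the core of economies with multilateral environmental externalities, Journal of Public Economic Theory, 23, 158-171.

\item Tak\'acs L. (1967) Combinatorial Methods in the Theory of Stochastic Processes, Wiley.
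\end{enumerate}

\end{document}
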